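\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{On the Price of Value-Monotonicity\\ on Uniform Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic scheduling algorithm is value-monotone if enlarging a job lowers neither the largest nor the smallest completion time. On identical machines, the Longest Processing Time algorithm has this property and approximates both objectives within $4/3$. This note shows that, on $m$ machines with arbitrary speeds, the best ratio that a value-monotone algorithm can guarantee for the smallest completion time is exactly $m$, regardless of running time. With at most $d$ distinct speeds and any number of machines, the best ratio is between $d$ and $4d+2$. For the largest completion time, the best ratio is at least $(1+\sqrt3)/2>4/3$ for every $m\geq2$, with equality for $m=2$.
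\end{abstract}

\section{Introduction}
In \emph{uniform-machines scheduling} there are $m\geq 2$ machines with speeds $s_1\geq\cdots\geq s_m>0$, and the input is a sequence $\bx=(x_1,\ldots,x_n)$ of positive job sizes. A \emph{schedule} is a partition $P_1,\ldots,P_m$ of the jobs. The \emph{completion time} of machine $i$ is $v(P_i)/s_i$, where $v$ denotes total size. One may wish to minimize the largest completion time (the \emph{makespan}), or to maximize the smallest one (the \emph{cover}). Number partitioning is the case of equal speeds.

Since \citet{graham1969bounds} it has been known that a scheduling algorithm may finish later when its jobs become shorter. \citet{segalhalevi2021} proved that, for number partitioning, List Scheduling (LS) and Longest Processing Time first (LPT) have no such anomalies, in either the makespan or the cover. LPT also approximates both objectives within $4/3$ \citep{graham1969bounds,deuermeyer1982}. Segal-Halevi asked whether his theorems extend to uniform machines. For the two natural extensions of the algorithms, they do not.

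\begin{example}[LS and LPT with different speeds]
Let the speeds be $3$ and $1$. All the inputs below are sorted, so LS and LPT coincide.
\begin{itemize}
\item Suppose each job goes to the machine that is free first, with ties going to the faster machine. The jobs $7,2,2$ give completion times $(7/3,4)$, and the jobs $7,3,2$ give $(3,3)$. The makespan has dropped.
\item Suppose each job goes to the machine that would finish it first. The jobs $3,1$ give $(1,1)$, and the jobs $3,3$ give $(2,0)$. The cover has dropped. \qed
\end{itemize}
\end{example}

The question that remains is whether some other algorithm can do on uniform machines what LPT does on identical ones. Throughout this note the speeds are fixed, and an \emph{algorithm} is any function from inputs to schedules. It is deterministic, may be tailored to the speeds, and need not be efficient. Write $A^{\max}(\bx)$ and $A^{\min}(\bx)$ for the makespan and the cover of the schedule $A(\bx)$, and $\OPT(\bx)$ for the largest possible cover. For inputs of the same length, $\bx\geqq\by$ means that $x_j\geq y_j$ for all $j$.

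\begin{definition}[following \citealp{segalhalevi2021}]
An algorithm $A$ is \emph{value-monotone} if $\bx\geqq\by$ implies both $A^{\max}(\bx)\geq A^{\max}(\by)$ and $A^{\min}(\bx)\geq A^{\min}(\by)$.
\end{definition}

The \emph{cover ratio} of $A$ is the smallest $\rho$ such that $\OPT(\bx)\leq\rho\cdot A^{\min}(\bx)$ for all $\bx$, or $\infty$ if there is none. The \emph{makespan ratio} is the supremum of $A^{\max}(\bx)$ divided by the optimal makespan.

Each half of the definition is free on its own, since the optimal value of each objective is monotone. One might expect that both halves together cost little, since the makespan concerns only one of the $m$ machines. The main result shows otherwise: in the worst case, nothing beats dealing out the sorted jobs cyclically.

\begin{theorem}
\label{thm:main}
Let $m\geq2$.

(a) For every $\epsilon>0$ there are speeds $s_1,\ldots,s_m$ for which every value-monotone algorithm has cover ratio at least $m-\epsilon$. This holds even for algorithms that only handle inputs of $2m-1$ jobs with integer sizes.

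(b) For all speeds, Round Robin is value-monotone and has cover ratio at most $m$.
\end{theorem}

The ratio of Round Robin is due to \citet{epstein2010}; the new part is (a). Part (a) does not assume that the makespan is small, only that it is monotone.

The proof of (a) uses $m$ widely separated speeds. The next theorem shows that many separated speeds are necessary.

\begin{theorem}
\label{thm:guards}
Suppose the machines are divided into $d$ classes, and the speeds in each class differ by a factor of at most $\gamma$. Then there is a polynomial-time value-monotone algorithm with cover ratio at most $\gamma(4d+2)$.
\end{theorem}

\begin{corollary}
\label{cor:speeds}
Let the number of machines be unrestricted. The best cover ratio that value-monotone algorithms can guarantee for all speed vectors with at most $d$ distinct speeds is between $d$ and $4d+2$. For all speed vectors with $s_1/s_m\leq R$, it is $\Omega(\log R/\log\log R)$ and $O(\log R)$ as $R\to\infty$.
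\end{corollary}

Segal-Halevi proves his theorems through a stronger property. Call an algorithm \emph{domination-monotone} if, for every $k$, its $k$-th largest completion time weakly increases with the input. Theorem \ref{thm:guards} cannot be obtained by that route.

\begin{proposition}
\label{prop:dom}
For every $m\geq2$ and $\epsilon>0$ there is a speed vector with only two distinct speeds, for which every domination-monotone algorithm has cover ratio at least $m-\epsilon$.
\end{proposition}

Finally, the makespan guarantee of LPT does not survive either.

\begin{theorem}
\label{thm:makespan}
For every $m\geq2$ there are speeds for which every value-monotone algorithm has makespan ratio at least $(1+\sqrt3)/2\approx1.366$. For $m=2$ and any speeds, some polynomial-time value-monotone algorithm has makespan ratio at most $(1+\sqrt3)/2$.
\end{theorem}

\textbf{Section \ref{sec:proofs}} contains the proofs. \textbf{Section \ref{sec:related}} compares the results with earlier work, in particular on speed-monotonicity, which costs almost nothing.

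\section{The Price of Value Monotonicity}
\label{sec:proofs}
Call an algorithm \emph{scale-free} if $A^{\max}(c\bx)=cA^{\max}(\bx)$ and $A^{\min}(c\bx)=cA^{\min}(\bx)$ for all $c>0$. The makespan and cover of a general value-monotone algorithm may jump upwards. Two lemmas are proved first, in order to remove these jumps.

\begin{lemma}
\label{lem:scale}
Fix the speeds and $n$. Suppose $A$ is value-monotone, with cover ratio at most $\rho<\infty$, on inputs of $n$ positive integers. Then some scale-free algorithm $B$ is value-monotone, with cover ratio at most $\rho$, on inputs of $n$ positive reals.
\end{lemma}

\begin{proof}
Fix a real input $\bx$. For real $\lambda>0$, let $P^\lambda:=A(\lceil\lambda\bx\rceil)$, where each coordinate is rounded up. Let $h(\lambda)$ be the makespan of $P^\lambda$ under the sizes $\bx$. With $C:=n/s_m$,
\[
\lambda h(\lambda)\leq A^{\max}(\lceil\lambda\bx\rceil)\leq\lambda h(\lambda)+C.
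\]
If $\lambda\leq\lambda'\leq\lambda+1$, then value-monotonicity gives $\lambda h(\lambda)\leq(\lambda+1)h(\lambda')+C$, that is,
\[
h(\lambda)-h(\lambda')\leq\frac{h(\lambda')+C}{\lambda}.
\]
There are finitely many schedules, so $h$ takes finitely many values. For large $\lambda$, the right-hand side is smaller than every positive difference between these values. Hence $h$ is eventually nondecreasing, and therefore eventually constant. The same argument applies to the cover of $P^\lambda$.

Let $B(\bx):=P^\lambda$ for some $\lambda$ beyond which both quantities are constant. Then
\[
B^{\max}(\bx)=\lim_{\lambda\to\infty}\frac{A^{\max}(\lceil\lambda\bx\rceil)}{\lambda},
\qquad
B^{\min}(\bx)=\lim_{\lambda\to\infty}\frac{A^{\min}(\lceil\lambda\bx\rceil)}{\lambda}.
\]
These formulas show that $B$ is scale-free and value-monotone. Its cover ratio is at most $\rho$, because $\rho A^{\min}(\lceil\lambda\bx\rceil)\geq\OPT(\lceil\lambda\bx\rceil)\geq\lambda\OPT(\bx)$.
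\end{proof}

\begin{lemma}
\label{lem:slope}
Let $A$ be scale-free and value-monotone. Let $\by(t)$ be an input in which job $j$ has size $t$ and all other sizes are fixed, where $t$ ranges over a compact interval of positive numbers. Then $f(t):=A^{\max}(\by(t))$ is continuous and piecewise linear. Moreover, for all but finitely many $t$, and every machine $i$ that attains the makespan in $A(\by(t))$,
\[
f'(t)=\begin{cases}1/s_i&\text{if job $j$ is on machine $i$,}\\ 0&\text{otherwise.}\end{cases}
\]
The same holds for $g(t):=A^{\min}(\by(t))$ and the machines that attain the cover.
\end{lemma}

\begin{proof}
For $t<t'$ we have $\by(t)\leqq\by(t')\leqq(t'/t)\by(t)$. So $f(t)\leq f(t')\leq(t'/t)f(t)$, and $f$ is continuous.

For each set $S$ of jobs and each machine $i$, the quantity $v(S)/s_i$ is an affine function of $t$. Delete the finitely many points at which two different functions of this family meet. At each remaining point, $f$ agrees with exactly one function of the family. By continuity, it agrees with the same function throughout each remaining interval. If machine $i$ attains the makespan at $t$ with the set $P_i$, then this function is $v(P_i)/s_i$, which has the stated slope. The proof for $g$ is identical.
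\end{proof}

\subsection{The Lower Bound}
The idea is to grow $m-1$ jobs, one after another. The speeds are chosen so that the makespan must follow the growing job almost exactly. By Lemma \ref{lem:slope}, this job is then almost always on the machine that finishes last, so it hardly raises the cover. When its turn ends, the algorithm may be free to move it, but by then it has stopped growing, and the cover cannot jump. In this way one constrained machine at a time suffices to waste $m-1$ jobs.

Theorem \ref{thm:main}(a) is obtained by taking $K$ large in the next lemma, and applying Lemma \ref{lem:scale}.

\begin{lemma}
\label{lem:lower}
Let $K\geq4m$ be an integer, and let
\[
s_1=K^{3m},\qquad s_i=K^{m-i}\quad(2\leq i\leq m).
\]
Every scale-free value-monotone algorithm $A$ for $2m-1$ jobs has cover ratio at least $m/(1+4m/K)$.
\end{lemma}

\begin{proof}
Assume that the cover ratio is at most $m$, since otherwise there is nothing to prove. Note that $s_m=1$ and $s_i\geq Ks_{i+1}$ for all $i<m$. Put
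\[
b:=K^{1-m},\qquad\eta:=K^{-m},\qquad\delta:=K^{-m-1}.
\]
For $j\in\{2,\ldots,m\}$ and $t\in[b,1]$, define
\[
\by_j(t):=(\underbrace{1,\ldots,1}_{j-1},\;t,\;\underbrace{b,\ldots,b}_{m-j},\;\underbrace{\delta,\ldots,\delta}_{m-1}).
\]
Call the first $m$ jobs \emph{big} and the others \emph{tiny}. The tiny jobs have total size at most $\eta$. Fix $j$, and let $f(t):=A^{\max}(\by_j(t))$ and $g(t):=A^{\min}(\by_j(t))$.

In Steps 1 and 2, fix $t\in[1/K,1]$ and write $\tau:=t/s_j$. Then
\begin{equation}
\label{eq:tau}
\tau\geq\frac1{Ks_2}=b=K\eta.
\end{equation}

\textbf{Step 1: $f(t)\geq\tau$.}
Shrink the tiny jobs until their total size is less than $b/(ms_1)$. On the resulting input the optimal cover is at least $b/s_1$, so the cover of $A$ is at least $b/(ms_1)$. Tiny jobs alone cannot bring any machine to this level, so each machine receives exactly one big job. Hence one of the jobs $1,\ldots,j$ is on a machine of index at least $j$, and the makespan is at least $t/s_j$. By value-monotonicity, the same bound holds for $\by_j(t)$.

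\textbf{Step 2: $f(t)\leq\tau+\eta$.}
Let $\bz:=(\tau s_1,\ldots,\tau s_m,\delta,\ldots,\delta)$. For $i<j$ we have $\tau s_i\geq Kt\geq1$. For $i=j$ we have $\tau s_i=t$. For $i>j$ we have $\tau s_i\geq b$ by \eqref{eq:tau}. So $\bz\geqq\by_j(t)$.

Since $\OPT(\bz)\geq\tau$, the schedule $A(\bz)$ gives each machine $i$ a total size of at least $\tau s_i/m$. By \eqref{eq:tau}, all the jobs of $\bz$ after job $i$ have total size at most
\[
\tau s_i\left(\frac1K+\frac1{K^2}+\cdots\right)+\eta\leq\frac{3\tau s_i}{K}<\frac{\tau s_i}{m}.
\]
So machine $i$ receives one of the jobs $1,\ldots,i$. By induction on $i$, it receives job $i$. Only tiny jobs remain, so $f(t)\leq A^{\max}(\bz)\leq\tau+\eta$.

\textbf{Step 3: $s_1\,(g(1)-g(b))\leq2/K$.}
The cover is at most the completion time of machine $1$, so for all $t\in[b,1]$,
\begin{equation}
\label{eq:small}
g(t)\leq\frac{m+1}{s_1}<\frac b{s_2}.
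\end{equation}
Thus, if job $j$ is on a machine that attains the cover, that machine is machine~$1$. By Lemma \ref{lem:slope}, $g'(t)\in\{0,1/s_1\}$; here and below, finitely many values of $t$ are ignored. In particular,
\begin{equation}
\label{eq:early}
s_1\,(g(1/K)-g(b))\leq1/K.
\end{equation}

Now let $t\in[1/K,1]$. Job $j$ is not on a machine of index greater than $j$, as that would give a makespan of at least $K\tau>\tau+\eta$. Hence $f'(t)\leq1/s_j$. Also, $g(t)<f(t)$ by \eqref{eq:small}, \eqref{eq:tau} and Step 1. So the machine holding job $j$ cannot attain both the cover and the makespan, and at most one of $f'(t),g'(t)$ is nonzero. Therefore
\[
s_1\,g'(t)+s_j\,f'(t)\leq1.
\]
Steps 1 and 2 give $s_jf(1)\geq1$ and $s_jf(1/K)\leq1/K+s_j\eta$. Integrating over $[1/K,1]$,
\[
s_1\,(g(1)-g(1/K))\leq\left(1-\frac1K\right)-s_j\,(f(1)-f(1/K))\leq s_j\eta\leq\frac1K.
\]
Adding \eqref{eq:early} completes this step.

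\textbf{Step 4: summing over $j$.}
The input $\by_2(b)$ has total size at most $1+2m/K$, so $s_1A^{\min}(\by_2(b))\leq1+2m/K$. Since $\by_j(1)=\by_{j+1}(b)$ for $j<m$, applying Step 3 for $j=2,\ldots,m$ gives
\[
A^{\min}(\by_m(1))\leq\frac{1+4m/K}{s_1}.
\]
But $\by_m(1)$ consists of $m$ unit jobs and $m-1$ tiny jobs. Put all the unit jobs on machine $1$, and one tiny job on each other machine. This shows that $\OPT(\by_m(1))\geq\min(m/s_1,\delta/s_2)=m/s_1$.
\end{proof}

\subsection{Round Robin}
Round Robin sorts the jobs so that $x_1\geq\cdots\geq x_n$, and gives machine $i$ the jobs $i,i+m,i+2m,\ldots$. The short analysis of \citet{epstein2010} is included for completeness.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
If $\bx\geqq\by$, then the same holds after both sequences are sorted. So every completion time weakly increases with the input.

Suppose $n\geq m$, as otherwise $\OPT(\bx)=0$. In any schedule, one of the machines $1,\ldots,i$ receives none of the jobs $1,\ldots,i-1$. Hence $\OPT(\bx)\leq(x_i+\cdots+x_n)/s_i$. Round Robin gives machine $i$ at least a $1/m$ fraction of $x_i+\cdots+x_n$.
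\end{proof}

\subsection{Few Speeds}
The algorithm for Theorem \ref{thm:guards} reserves a fixed bundle for one machine in each class. These bundles will always determine the makespan, which leaves the other jobs free to serve the cover.

In each class choose a slowest machine, and call it the \emph{guard} of the class. The other machines are \emph{ordinary}. Let $\sigma_i$ be the speed of the guard in the class of machine $i$, so that $\sigma_i\leq s_i\leq\gamma\sigma_i$. If $m=d$ or $n<m$, then Round Robin satisfies the theorem, so assume that $n\geq m>d$.

In this subsection the machines are renumbered class by class, with each guard first in its class, so that $\sigma_1\geq\cdots\geq\sigma_m$. Let the guards be $1=a_1<\cdots<a_d$. Let $\ell$ be the last ordinary machine, and let $N(i)$ be the number of ordinary machines among $1,\ldots,i$. The algorithm is:
\begin{enumerate}
\item Sort the jobs so that $x_1\geq\cdots\geq x_n$. Call jobs $1,\ldots,m$ the \emph{head} jobs. Deal the jobs $m+1,m+2,\ldots$ cyclically into $d+2$ piles $T_1,\ldots,T_{d+2}$. Write $T:=T_{d+2}$. Note that $v(T_c)\geq v(T)$ for all $c$.
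\item For $c<d$, give guard $a_c$ the bundle $G_c:=\{a_c\}\cup T_c$. Give guard $a_d$ the bundle $G_d:=\{a_d\}\cup T_d\cup T_{d+1}$.
\item The remaining jobs, in order of index, form the \emph{pool}. It consists of $m-d$ head jobs followed by $T$. A \emph{cut} completes the schedule by splitting the pool into $\ell$ consecutive, possibly empty, segments and adding the $i$-th segment to machine $i$. Compute the largest cover $\theta$ attained by a cut.
\item For $i=1,\ldots,\ell-1$, add to machine $i$ the shortest (possibly empty) prefix of the remaining pool that makes its completion time at least $\theta$. Give the rest of the pool to machine $\ell$.
\end{enumerate}
Step 3 takes $O(mn^2)$ arithmetic operations, by dynamic programming over pairs of a machine and a position in the pool. Theorem \ref{thm:guards} is the combination of Lemmas \ref{lem:guard-mon} and \ref{lem:guard-ratio} below.

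\begin{lemma}
\label{lem:guard-mon}
The output has cover $\theta$ and makespan $F:=\max_c v(G_c)/s_{a_c}$. Consequently, the algorithm is value-monotone.
\end{lemma}

\begin{proof}
Compare Step 4 with a cut of cover $\theta$. By induction on $i<\ell$, the prefix required for machine $i$ exists, and it ends no later than the $i$-th segment of that cut. So machine $\ell$ receives at least its segment in that cut, and the machines after $\ell$ hold the same jobs in all cuts. The output is thus a cut with cover at least $\theta$, and hence exactly $\theta$.

The makespan is at least $F$ by Step 2. For the converse, note that $\theta>0$, since some cut gives job $i$ to each ordinary machine $i$. So every ordinary machine takes at least one pool job. The machines before $i$ therefore take at least the first $N(i-1)$ pool jobs, which are all the pool jobs of index less than $i$. Hence every pool job on machine $i$ has index at least $i$. A guard with no pool job finishes by time $F$. Any other machine $i$ falls into one of two cases.

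\textbf{Case 1:} $i$ is ordinary and has at most one head job. Let $a_c<i$ be the guard of its class. The total size on $i$ is at most $x_{a_c}+v(T)\leq v(G_c)$, and $s_i\geq s_{a_c}$. So $i$ finishes by time $F$.

\textbf{Case 2:} $i$ is ordinary and has two or more head jobs, or $i$ is a guard and has a pool job. The only head job that machine $\ell$ can hold is job $\ell$, so $i<\ell$. The machines before $\ell$ then take at least $N(\ell-1)+1=m-d$ pool jobs, and these include all the head jobs of the pool. So machine $\ell$ holds only jobs of $T$. Since $a_d$ is a slowest machine,
\[
\theta\leq\frac{v(T)}{s_\ell}\leq\frac{v(G_d)}{2s_{a_d}}\leq\frac F2.
\]
Machine $i$ was below $\theta$ before it took its last pool job, and that job is no larger than a head job it already held. So it finishes before time $2\theta\leq F$.

Finally, as sets of positions in the sorted input, the bundles $G_c$ and the cuts do not depend on the job sizes. So $F$ and $\theta$ are fixed expressions built from the sorted sizes by sums, positive multiples, minima and maxima. Both weakly increase with the input.
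\end{proof}

The approximation ratio relies on a fact about consecutive blocks. It is essentially the factor-$2$ result of \citet{azar1998} for sorted jobs and a known optimum; a proof is given to keep the note self-contained.

\begin{lemma}
\label{lem:blocks}
Let $x_1\geq\cdots\geq x_n>0$ and $r_1\geq\cdots\geq r_m>0$. Suppose some partition satisfies $v(P_i)\geq r_i$ for all $i$. Then a prefix of the jobs can be split into consecutive blocks $B_1,\ldots,B_m$, in this order, with $v(B_i)\geq r_i/2$ for all $i$.
\end{lemma}

\begin{proof}
Call a positive function $w$ on $(0,\infty)$ \emph{admissible} if $w(t)$ is nondecreasing and $w(t)/t$ is nonincreasing. Such functions are subadditive, so the hypothesis implies
\begin{equation}
\label{eq:weights}
\sum_j w(x_j)\geq\sum_i w(r_i)\qquad\text{for every admissible }w.
\end{equation}
It suffices to show that, given \eqref{eq:weights}, one can choose $B_1$ so that \eqref{eq:weights} still holds after $B_1$ and $r_1$ are deleted. Taking $w(t)=t$ shows that the total size is at least $r_1$. Now let $w$ be any admissible function.

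If $x_1\geq r_1$, let $B_1:=\{1\}$ and $\tilde w(t):=w(\min(t,r_1))$.

Otherwise, let $B_1:=\{1,\ldots,p\}$ be the longest prefix of total size at most $r_1$. Then $v(B_1)\geq r_1/2$, since either $p=n$ or $r_1<v(B_1)+x_{p+1}\leq2v(B_1)$. Let $\tilde w(t):=w(t)$ for $t\leq x_p$, and $\tilde w(t):=t\cdot w(x_p)/x_p$ for $t\geq x_p$.

In both cases $\tilde w$ is admissible, $\tilde w(x_j)\leq w(x_j)$ for $j\notin B_1$, $\tilde w(r_i)\geq w(r_i)$ for all $i$, and $\sum_{j\in B_1}\tilde w(x_j)\leq\tilde w(r_1)$. Applying \eqref{eq:weights} to $\tilde w$ gives
\[
\sum_{j\notin B_1}w(x_j)\geq\sum_{j\notin B_1}\tilde w(x_j)\geq\sum_{i\geq2}\tilde w(r_i)\geq\sum_{i\geq2}w(r_i).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:guard-ratio}
$\OPT(\bx)\leq\gamma(4d+2)\,\theta$.
\end{lemma}

\begin{proof}
Let $L:=2d+1$. Among the jobs $2,\ldots,n$, a run of consecutive jobs outside the pool contains at most $d-1$ head jobs and at most $d+1$ other jobs. So any $L$ consecutive jobs in this range include a pool job. Hence, for $1\leq i\leq m$ and integers $E\geq0$ with $i+LE\leq n$,
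\begin{equation}
\label{eq:dense}
\text{at least $N(i)+E$ pool jobs have index at most $i+LE$.}
\end{equation}

Apply Lemma \ref{lem:blocks} with $r_i:=\sigma_i\OPT(\bx)$. Let $k_i:=\lfloor(|B_i|-1)/L\rfloor$ and $E_i:=k_1+\cdots+k_{i-1}$. The first job of $B_i$ has index $p_i=1+\sum_{h<i}|B_h|\geq i+LE_i$. The jobs $p_i,p_i+L,\ldots,p_i+k_iL$ lie in $B_i$ and carry at least a $1/L$ fraction of its size. Therefore
\begin{equation}
\label{eq:thin}
\sum_{q=0}^{k_i}x_{i+L(E_i+q)}\geq\frac{\sigma_i\OPT(\bx)}{2L},
\end{equation}
and all indices in this sum are at most $n$.

Hand out the pool in order to machines $1,\ldots,m$, giving $k_i+1$ jobs to an ordinary machine $i$ and $k_i$ jobs to a guard $i$. Machine $i$ receives the jobs in positions $N(i)+E_i+q$ of the pool, where $0\leq q\leq k_i$ if it is ordinary, and $1\leq q\leq k_i$ if it is a guard. By \eqref{eq:dense}, each of these jobs exists and is at least as large as term $q$ of \eqref{eq:thin}. A guard $i$ also holds job $i$, which is at least as large as term $0$. So each machine $i$ has total size at least $\sigma_i\OPT(\bx)/(2L)$, without counting the piles $T_1,\ldots,T_{d+1}$.

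To obtain a cut, move to machine $\ell$ all the pool jobs that come after its segment. A machine after $\ell$ is a guard $a_c$, and it loses only jobs of $T$. Its uncounted pile $T_c$ makes up for this loss. Since $s_i\leq\gamma\sigma_i$, the cut has cover at least $\OPT(\bx)/(2L\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speeds}]
For $d$ distinct speeds, use Theorem \ref{thm:guards} with $\gamma=1$, and Theorem \ref{thm:main}(a) with $m=d$ (the lower bound is trivial for $d=1$).

Speeds within a factor $R$ of each other can be divided into at most $\lfloor\log_2R\rfloor+1$ classes with $\gamma=2$, which gives a ratio of at most $8\log_2R+12$. Conversely, Lemmas \ref{lem:scale} and \ref{lem:lower} with $K=4m$ give the lower bound $m/2$ whenever $(4m)^{3m}\leq R$.
\end{proof}

\subsection{Domination}
When all the completion times are constrained, two inputs are enough.

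\begin{proof}[Proof of Proposition \ref{prop:dom}]
Let the speeds be $S,1,\ldots,1$ with $S>m^2$, and assume that the cover ratio is at most $m$. Take $m$ unit jobs and $m-1$ jobs of size $\delta$. For small enough $\delta$, each machine must receive a unit job, so $m-1$ completion times are at least $1$.

Raise $\delta$ to $m/S$. Still, $m-1$ completion times are at least $1$. The small jobs have total size less than $1$, and the fast machine finishes before time $(m+1)/S<1$. So each slow machine holds a unit job, and the cover is at most $(1+m^2/S)/S$. Putting all the unit jobs on the fast machine, and one small job on each slow machine, gives cover $m/S$. The ratio is at least $m/(1+m^2/S)$, which tends to $m$ as $S\to\infty$.
\end{proof}

\subsection{The Makespan}
The algorithm in this subsection uses Lemma 2 of \citet{segalhalevi2021}, which, applied to one job at a time, says that LPT on identical machines is domination-monotone.

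\begin{proof}[Proof of Theorem \ref{thm:makespan}]
Let $\rho:=(1+\sqrt3)/2$.

\textbf{Lower bound.}
Take $m-1$ machines of speed $s:=1+\sqrt3$ and one of speed~$1$. Note that $(s+1)/s=s/2=\rho$. Suppose the makespan ratio is less than $\rho$. On the $m$ jobs $s,\ldots,s,1$ the optimal makespan is $1$, and any two jobs on one machine take time at least $(s+1)/s$. So every machine receives a job, and the cover is positive. By value-monotonicity, the cover is positive on the $m$ jobs $s,\ldots,s$ too. There the slow machine needs time at least $s$, whereas the optimal makespan is at most $2$. This is a contradiction.

\textbf{Upper bound.}
Let the speeds be $s\geq1$ and $1$, and let $x_1\geq x_2\geq\cdots$ (with $x_2:=0$ if $n=1$). For the analysis, scale the input so that the optimal makespan is $1$. The total size $W$ then satisfies $W\leq s+1$, and $x_1\leq s$. Also $x_2\leq\max(1,s/2)$, since the two largest jobs either share the fast machine or include one on the slow machine.

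If $s\geq1+\sqrt3$, put all jobs on the fast machine. This is value-monotone, and the makespan is at most $(s+1)/s\leq\rho$. Otherwise, let
\[
k:=\begin{cases}2&\text{if }1\leq s\leq3/2,\\3&\text{if }3/2<s\leq2,\\4&\text{if }2<s<1+\sqrt3.\end{cases}
\]
Run LPT with $k$ identical bins, and number the bins so that their sums are $u_1\geq\cdots\geq u_k$. Give bin $2$ to the slow machine and all the other bins to the fast machine. Each $u_i$ weakly increases with the input, so the algorithm is value-monotone.

A bin with two or more jobs has sum at most $2u_k$. Indeed, its sum was at most $u_k$ before its last job was added, and that job is its smallest.

\emph{The slow machine.} If bins $1$ and $2$ have at most one job each, then $u_2\leq x_2\leq\rho$. Otherwise $u_2\leq2u_k$, so $W\geq2u_2+(k-2)u_2/2$. Hence $u_2\leq2(s+1)/(k+2)$, which is at most $5/4$ in each of the three ranges.

\emph{The fast machine.} We have $W\leq u_1+(k-1)u_2$. If bin $1$ has a single job, then $u_1\leq s$, and
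\[
\frac{W-u_2}{s}\leq\frac{(k-2)W+u_1}{(k-1)s}\leq1+\frac{k-2}{(k-1)s}.
\]
Otherwise $u_1\leq2u_2$, so $W\leq(k+1)u_2$, and
\[
\frac{W-u_2}{s}\leq\frac k{k+1}\cdot\frac{s+1}s.
\]
In each of the three ranges, both bounds are at most $4/3<\rho$.
\end{proof}

\section{Related Work: Other Monotonicity Requirements}
\label{sec:related}
The usual monotonicity requirement on uniform machines is \emph{speed-monotonicity}: a machine that becomes faster should not receive less work. \citet{epstein2016} give deterministic speed-monotone approximation schemes for both the makespan and the cover. So, for the cover, monotonicity in the speeds costs a factor of $1+\epsilon$, whereas monotonicity in the job sizes costs a factor of $m$. Their schemes optimize exactly over a fixed family of structured schedules, and Step 3 of the algorithm for Theorem \ref{thm:guards} borrows this idea. \citet{epstein2010} analyzed Round Robin in the same context.

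The factor $m$ is also known from two other models. \citet{azar1998} show that it is the optimal competitive ratio for online covering of uniform machines, when jobs arrive from large to small. \citet{farhadi2019} show that it is the optimal factor for weighted maximin shares among $m$ agents with different valuations. The final input in Lemma \ref{lem:lower}, with $m$ equal jobs and $m-1$ tiny ones, resembles the example of Farhadi et al., and Proposition \ref{prop:dom} is close to an online adversary argument. Neither result implies Theorem \ref{thm:main}(a). Here there is a single valuation, all jobs may be reassigned whenever the input changes, and only two of the completion times are constrained. Indeed, Theorem \ref{thm:guards} gives a ratio of $10$ for one fast machine and any number of equal slow ones.

\citet{kolen1994} study how list-scheduling rules respond when one job size varies continuously; Lemma \ref{lem:slope} takes this point of view for arbitrary value-monotone algorithms. \citet{kawase2026} use long chains of small changes to prove impossibility results for resource-monotone fair allocation. In their setting, the valuations differ and the utility of every agent must be monotone.

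\section{Future Work}

\paragraph{1.} Corollary \ref{cor:speeds} leaves a gap of a factor $\log\log R$. Which of its two bounds is the right one?

\paragraph{2.} What is the best makespan ratio of a value-monotone algorithm for $m\geq3$ uniform machines? It is at least $(1+\sqrt3)/2$. It is at most $2$ if running time is ignored, since one can leave the slowest machine empty and schedule optimally on the others.

\paragraph{3.} All the lower bounds in this note are for deterministic algorithms. Is a constant cover ratio possible if only the expected makespan and the expected cover have to be monotone?

\end{document}
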